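\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\cX{\mathcal{X}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cB{\mathcal{B}}
\newcommand\cA{\mathcal{A}}
\newcommand\Ch{\mathsf{T}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{The Depth of Analytic Distributed Parameter\\ Neural Networks Is One or Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many hidden layers are needed to reproduce a Distributed Parameter neural Network (DiPaNet), which has a continuum of neurons and a continuum of layers, when its activation is real-analytic, as are tanh, softplus and GELU. Firstly, we prove that every such network with bounded weights is \emph{exactly} a continuous network with two hidden layers. The bounds on the new weights depend neither on the input dimension nor on the input norm. It follows that two hidden layers with $O(\eps^{-2})$ neurons reach accuracy $\eps$ in $L^2$, and no depth improves this order in general. Secondly, we prove that one hidden layer suffices, with dimension-free bounds, if and only if the input space does not contain the spaces $\ell_1^n$ uniformly. The required depth is thus one for $L^r$ inputs with $1<r<\infty$, and two for $L^1$ and $L^\infty$ inputs, which include the cubes. In the latter case, one hidden layer gives approximations of cost polynomial in $1/\eps$ if and only if the activation is analytic.
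\end{abstract}

\noindent\emph{Keywords:} Continuous neural networks, Residual neural networks, Neural ODEs, Distributed parameter systems, Depth separation, Banach algebras

\section{Introduction}

Neural networks (NNs) with a continuum of neurons appear in the integral formulas of \citet{barron} and in the continuous neural networks (CNNs) of \citet{leroux}, which have a single hidden layer. A continuum of layers appears in the neural ODEs of \citet{node}, which are small-step limits of residual networks \citep{he}. Recently, \citet{plr} combined the two limits in the Distributed Parameter neural Network (DiPaNet), and proposed it as a basis for choosing the width and the depth of a network. Their approximation results let both quantities grow as the error decreases.

A second line of work asks what depth contributes when the weights are bounded and the width is not. Function spaces for each finite depth were built by \citet{ew}, \citet{chen} and \citet{nn}. For ReLU, two hidden layers are more expressive than one \citep{ongie,parkinson}, except on the real line, where all depths give the same space \citep{nn}. The sampling theorems of \citet{ew} and \citet{chen} keep the depth of the given network, and the latter uses of the order of $\eps^{-4}$ weights. Separations in the number of neurons are known between one and two hidden layers \citep{eldan,daniely,ses} and, for ReLU, between all consecutive depths \citep{safran}.

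Other works try to remove layers. \citet{zlj} compose Taylor series to place networks of fixed depth, with certain entire activations, in a reproducing kernel Hilbert space. This method meets complex singularities when the activation is tanh, or when the depth is continuous. Approximating each activation by a polynomial avoids them \citep{goel,venturi}. The result is then inexact, and for deep networks the size bounds grow faster than any power of $1/\eps$. We know of no published result that replaces a continuum of layers by finitely many with no error and with dimension-free bounds.

In this paper we obtain such a result and we find the least possible number of layers. For analytic activations, every DiPaNet, every residual network and every deep CNN with bounded weights is a CNN with two hidden layers, whatever the input dimension and the input norm. Whether the second layer can also be removed depends only on the geometry of the input space: it can if and only if that space does not contain $\ell_1^n$ uniformly. This gives a dimensioning rule in which the depth is two at every accuracy and the number of neurons is of the optimal order $\eps^{-2}$.

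The proofs use several classical ideas. Adding polynomials as new coordinates, so that an analytic function becomes a convergent power series, is due to Oka, see \citet[Section 2.7]{hormander}. The representation with one hidden layer is a dimension-free form of Wiener's lemma, and we prove it by Wiener's method of localization. Its failure is of the same kind as the failure of that lemma for algebras of measures \citep{hkkr,nikolski}, and our argument for it is in the spirit of \citet{schoenberg}. The finite networks come from the sampling method of \citet{barron}, applied to an unbiased estimator of an analytic function of a mean. Such estimators also underlie Bernoulli factories \citep{nacu}.

Section~\ref{sec:2} introduces the classes of networks. Section~\ref{sec:3} gives the representation with two hidden layers and its discretization, and Section~\ref{sec:4} treats one hidden layer. Section~\ref{sec:5} concludes, and the proofs of the theorems are in Appendix~\ref{app}.

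\section{Continuous Width and Depth Neural Networks}\label{sec:2}

\subsection{DiPaNet and CNN}

The input $X$ ranges over the unit ball $\cX$ of an arbitrary norm on $\RR^p$. Row vectors carry the dual norm $\|L\|_*=\max_{X\in\cX}|LX|$. Outputs are scalar, since vector outputs can be treated by components. All weight functions are Borel, and $u_+=\max(u,0)$ is the ReLU.

Given a Lipschitz activation $\sigma:\RR\to\RR$ and a horizon $T>0$, the DiPaNet of \citet{plr}, written with an explicit bias, is
\begin{equation}\label{eq:dipa}
\begin{split}
Z(\tau,t)&=L(\tau)X+\int_0^t\sigma\Big(\int_0^1W(\tau,s,t')Z(s,t')\dd s+b(\tau,t')\Big)\dd t',\\
Y&=\int_0^1P(\tau)Z(\tau,T)\dd\tau ,
\end{split}
\end{equation}
where $\tau\in[0,1)$ labels the neurons and $t\in[0,T]$ labels the layers.

\begin{defn}
The DiPaNet \eqref{eq:dipa} has \emph{weights bounded by $M$} if, for all $\tau$ and $t$,
\[
\|L(\tau)\|_*\le M,\quad |b(\tau,t)|\le M,\quad \int_0^1|W(\tau,s,t)|\dd s\le M,\quad \int_0^1|P(s)|\dd s\le M .
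\]
\end{defn}

Uniformly continuous weights, as in \citet{plr}, satisfy such bounds. A NeuralODE with $n$ neurons is the case of weights that are constant on $n$ equal intervals. The bound on $W$ is then the usual bound on the absolute row sums of the weight matrices \citep{bartlett}.

The simplest continuum architecture is the CNN
\begin{equation}\label{eq:cnn}
Y=\int_0^1P(\tau)\,\phi\big(\tau,L(\tau)X\big)\dd\tau .
\end{equation}
We allow arbitrary Lipschitz activations $\phi(\tau,\cdot)$, with the biases included in them. After rescaling, $\|L(\tau)\|_*\le1$, and $\phi(\tau,\cdot)$ is $1$-Lipschitz and bounded by $1$ on $[-1,1]$. With this normalization, the \emph{cost} of \eqref{eq:cnn} is $\int_0^1|P|$. A \emph{ReLU CNN} has $\phi(\tau,u)=(u-\beta(\tau))_+/3$ with $\beta(\tau)\in[-2,1]$. A DeepCNN is a composition of finitely many integral layers, and a DeepNet is a finite feedforward network.

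\subsection{DiPaNet and AnalyticNet}

It is convenient to write all the deep architectures as one equation for the pre-activations. Let $\omega=(\tau,t)$ range over $[0,1)\times[0,1]$, and consider
\begin{equation}\label{eq:ain}
U(\omega,X)=A(\omega,X)+\int_0^t\!\!\int_0^1K(\omega,s,t')\,\sigma_{(s,t')}\big(U(s,t',X)\big)\dd s\dd t' ,
\end{equation}
which we abbreviate as $U=A+K\sigma(U)$.

\begin{defn}\label{def:ain}
Let $\Gamma\ge1$ and $0<\delta\le1$. A Borel solution of \eqref{eq:ain} with $|U|\le1$ for $X\in\cX$ is an \emph{AnalyticNet with constants $(\Gamma,\delta)$} if, for all $\omega$ and $t'$,
\begin{itemize}
\item $A(\omega,\cdot)$ is affine, and $\int_0^1|K(\omega,s,t')|\dd s\le\Gamma$;
\item $\sigma_\omega$ is real on $[-1,1]$, and is holomorphic with modulus at most $1$ in the open complex $\delta$-neighborhood of $[-1,1]$.
\end{itemize}
Any one of the functions $U(\omega,\cdot)$ is called an \emph{output}.
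\end{defn}

\begin{lem}\label{lem:reduce}
Let $\sigma$ be Lipschitz and real-analytic. There are $R,\Gamma,\delta$, depending only on $\sigma,M,T$, such that for every DiPaNet with weights bounded by $M$ and horizon $T$, the function $Y/R$ is an output of an AnalyticNet with constants $(\Gamma,\delta)$.
\end{lem}

\begin{proof}
Redefine $W(\tau,s,T)=P(s)$ and $b(\tau,T)=0$, which does not change $Z$. The pre-activation $U(\tau,t)=\int W(\tau,s,Tt)Z(s,Tt)\dd s+b(\tau,Tt)$ solves \eqref{eq:ain} with $K=TW(\tau,s,Tt)$, and $U(\tau,1)=Y$. Gronwall's inequality gives a bound $|U|\le R$. For some $\delta$, the function $\sigma(R\,\cdot)$ is holomorphic and bounded by some $S$ on the $\delta$-neighborhood of $[-1,1]$. Replace $U,A,K,\sigma$ by $U/R$, $A/R$, $SK/R$, $\sigma(R\,\cdot)/S$.
\end{proof}

The lemma applies to tanh, the logistic function, softplus, GELU, SiLU and the sine. For tanh and $M\ge1$ one can take $R=M^2+M+MT$, $\Gamma=1$ and $\delta=\pi/(4R)$.

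\begin{rem}
The same constants serve for every DeepResNet $Z_{i+1}=Z_i+\frac T\ell\sigma(W_{i+1}Z_i+b_{i+1})$ with weights bounded by $M$, of any width and any depth $\ell$. Indeed, give each layer a time slot of length $1/\ell$, and let $K$ vanish unless $t'$ lies in an earlier slot than $t$. Keeping only the preceding slot gives the DeepCNNs, with constants that now depend on $\ell$. Definition~\ref{def:ain} also lets the activation vary with the neuron and the layer, and asks for analyticity only near the range of its argument.
\end{rem}

\section{The Representation with Two Hidden Layers}\label{sec:3}

\subsection{DiPaNet and DeepCNN}

Consider the DeepCNN whose two hidden layers have the activations $u^m$ and $1/(5+4u)$:
\begin{equation}\label{eq:two}
\begin{split}
V(\tau)&=\int_0^1W(\tau,s)\big(L(s)X+b(s)\big)^m\dd s,\\
Y&=\int_0^1\frac{P(\tau)}{5+4V(\tau)}\dd\tau ,
\end{split}
\end{equation}
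subject to the bounds, for all $s,\tau\in[0,1)$ and $X\in\cX$,
\begin{equation}\label{eq:twobounds}
\|L(s)\|_*+|b(s)|\le1,\qquad \int_0^1|W(\tau,s)|\dd s\le11^m,\qquad |V(\tau)|\le1,\qquad |P(\tau)|\le72 .
\end{equation}
Our first main result says that this architecture contains all the AnalyticNets.

\begin{thm}\label{th:1}
Let $\Gamma\ge1$ and $0<\delta\le1$. There is an integer $m\le\exp(C(\Gamma/\delta)^2)$, with $C$ an absolute constant, such that the following holds for every $p$ and every norm on $\RR^p$.
\begin{itemize}
\item Every output of an AnalyticNet with constants $(\Gamma,\delta)$ is equal on $\cX$ to the output of a DeepCNN \eqref{eq:two}--\eqref{eq:twobounds}. The first layer $(L,b)$ can be chosen the same for all these networks. The output is also that of a DeepCNN with two hidden ReLU layers, whose weights are bounded in terms of $m$ alone.
\item Conversely, the output of \eqref{eq:two}--\eqref{eq:twobounds}, divided by $72$, is an output of an AnalyticNet with constants $(2\cdot22^m,1/8)$.
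\end{itemize}
\end{thm}

Intuitively, the first hidden layer computes a polynomial approximation of the whole trajectory, at a fixed accuracy, together with the amount by which this approximation fails to solve \eqref{eq:ain}. The exact solution is a convergent power series in these quantities, although in general it is not one in $X$. The second hidden layer sums that series. The proof is in Appendix~\ref{app:1}.

\begin{rem}
An exact statement has to allow a change of activation. A tanh DeepCNN with bounded weights is bounded and analytic on all of $\RR^p$. It therefore cannot agree on $\cX$ with a nonzero linear map, whereas a tanh DiPaNet with $W=0$ and $b=0$ does. The next result shows that the original activation can be kept in approximations.
\end{rem}

\subsection{DiPaNet and DeepNet}

We now turn to finite networks.

\begin{thm}\label{th:2}
Let $\phi$ be the ReLU or any $C^\infty$ function that is not a polynomial.
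\begin{itemize}
\item There is $C=C(\Gamma,\delta)$ with the following property. For every output $Y$ of an AnalyticNet with constants $(\Gamma,\delta)$, every probability measure $\mu$ on $\cX$ and every $n\ge1$, some DeepNet $Y_n$ with two hidden layers and activation $\phi$ satisfies
\[
\|Y-Y_n\|_{L^2(\mu)}\le Cn^{-1/2}.
\]
It has at most $n$ hidden neurons, and at most $n$ nonzero weights between its two hidden layers.
\item Conversely, let $\sigma$ be Lipschitz, real-analytic and not affine. There are $M,c>0$ and, for each $n$, a probability measure $\mu$ on $\cX=[-1,1]^{4n}$ and a DiPaNet with weights bounded by $M$ and horizon $1$, such that $\|Y-Y_n\|_{L^2(\mu)}\ge cn^{-1/2}$ for every DeepNet $Y_n$, of any depth, with at most $n$ neurons in its first hidden layer.
\end{itemize}
\end{thm}

In other words, a higher accuracy calls for more neurons but never for more layers. The size of the weights of $Y_n$ is not restricted in either item. The proof is in Appendix~\ref{app:2}.

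\section{The Representation with One Hidden Layer}\label{sec:4}

\subsection{DiPaNet and CNN: exact representation}

In a fixed dimension, every sufficiently smooth function is a CNN \citep{barron}, so the question is whether the cost stays bounded as $p$ grows. Fix a Banach space $E$. We say that a network has \emph{inputs in $E$} if its input space is a finite-dimensional subspace of $E$, with the induced norm. For instance, $E=\ell_\infty$ covers all the cubes $[-1,1]^p$, and $E=L^r(0,1)$ covers all finite-dimensional spaces of signals measured in the $L^r$ norm.

\begin{defn}
The space $E$ \emph{contains $\ell_1^n$ uniformly} if, for every $n$, there are $e_1,\dots,e_n$ in its unit ball such that $\|\sum_i c_ie_i\|\ge\frac12\sum_i|c_i|$ for all $c\in\RR^n$.
\end{defn}

This property holds for $\ell_1$, $\ell_\infty$, $L^1$, $L^\infty$ and $C[0,1]$. It fails for uniformly convex spaces, such as $\ell_r$ and $L^r$ with $1<r<\infty$. Our second main result is that it decides the depth.

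\begin{thm}\label{th:3}
Let $\sigma$ be Lipschitz, real-analytic and not affine.
\begin{itemize}
\item If $E$ does not contain $\ell_1^n$ uniformly, then every DiPaNet with inputs in $E$, weights bounded by $M$ and horizon $T$ is equal on $\cX$ to a ReLU CNN of cost at most $C(E,\sigma,M,T)$. The same holds for outputs of AnalyticNets, with cost $C(E,\Gamma,\delta)$.
\item Conversely, if $E$ contains $\ell_1^n$ uniformly, there is $M$ such that the DiPaNets with inputs in $E$, weights bounded by $M$ and horizon $2$ cannot be represented by CNNs \eqref{eq:cnn} of uniformly bounded cost.
\end{itemize}
\end{thm}

Intuitively, in the first case a uniform law of large numbers holds for linear forms. A bounded number of neurons then locates the input so well that all the others only make a small correction. In the second case the input can encode arbitrarily many independent signs. A CNN responds to their average through a function that is holomorphic in a disc, and a DiPaNet need not. The proof is in Appendix~\ref{app:3}.

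\subsection{DiPaNet and CNN: approximation}

When the exact representation fails, it remains to see what the second hidden layer saves. Fix $E,\sigma,M,T$. Call $\gamma\ge0$ \emph{admissible} if there is $C$ such that, for every $\eps\in(0,1]$, each DiPaNet with these data is uniformly within $\eps$ on $\cX$ of a CNN of cost at most $C\eps^{-\gamma}$. Let $\gamma(M,T)\in[0,\infty]$ be the infimum of the admissible exponents.

\begin{thm}\label{th:4}
Let $E$ contain $\ell_1^n$ uniformly, and let $\sigma$ be any Lipschitz function.
\begin{itemize}
\item The exponent $\gamma(M,T)$ is finite for all $M$ and $T$ if and only if $\sigma$ is real-analytic.
\item For $\sigma=\tanh$ there are absolute constants $M$ and $C$ such that, for all $T\ge2$,
\[
\tfrac12e^{T-1}-1\le\gamma(M,T)\le T^{CT}.
\]
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:4}. Figure~\ref{fig} collects the results for analytic activations.

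\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Input space $E$ & One hidden layer & Two hidden layers\\ \hline
does not contain $\ell_1^n$ uniformly & exact & exact\\
contains $\ell_1^n$ uniformly & approximate, cost $\eps^{-\gamma}$ & exact\\ \hline
\end{tabular}
\caption{Dimension-free representations of DiPaNets with a non-affine analytic activation.}
\label{fig}
\end{figure}

\section{Conclusion}\label{sec:5}

For analytic activations and bounded weights, residual networks, neural ODEs, deep CNNs and DiPaNets all reduce to one architecture with two hidden layers, with bounds independent of the input dimension. The second layer is needed exactly when the input space contains $\ell_1^n$ uniformly.

These results concern representation, and they do not address training. Their constants are very large: for tanh, the bound on the middle weights in Theorem~\ref{th:1} is more than doubly exponential in the horizon. Depth can therefore still be useful in reducing the weights, and we do not know the best possible constants. We also do not know which non-analytic activations allow a reduction to two hidden layers.

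\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of intermediate technical results}

Closures are taken in $C(\cX)$, and $\xi_1,\xi_2,\dots$ are independent uniform signs. We use the polarization identity
\begin{equation}\label{eq:pol}
u_1\cdots u_k=\frac{k^k}{k!}\,\EE\Big[\xi_1\cdots\xi_k\Big(\frac1k\sum_{i\le k}\xi_iu_i\Big)^k\Big],\qquad \frac{k^k}{k!}\le e^k .
\end{equation}
We also use that every $g\in C^2[-1,1]$ can be written on $[-1,1]$ as
\begin{equation}\label{eq:relu}
g(u)=\int_{-2}^1c(\beta)(u-\beta)_+\dd\beta,\qquad |c|\le C\|g\|_{C^2}.
\end{equation}
To see this, extend $g$ to a $C^2$ function that vanishes near $-2$, and take $c=g''$. Finally, $\Ch_k$ denotes the $k$-th Chebyshev polynomial.

\begin{lem}\label{lem:gauge}
Let $\mathcal D\subset C(\cX)$ be bounded and symmetric. Let $\mathcal C=\overline{\conv}\,\mathcal D$, with gauge $N(f)=\inf\{c>0:f\in c\,\mathcal C\}$.
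\begin{enumerate}
\item[(i)] Upper bounds on $N$ pass to uniform limits. If $(f_\omega)$ is a measurable family and $N(f_\omega)\le c(\omega)$ with $c$ integrable, then $N(\int f_\omega\dd\omega)\le\int c$.
\item[(ii)] If the product of any two elements of $\mathcal D$ lies in $\mathcal C$, then $N(fg)\le N(f)N(g)$.
\item[(iii)] If $\mathcal D=\{f_\theta\}$ is a continuous image of a compact metric space, every $f\in\mathcal C$ equals $\int_0^1f_{\theta(\tau)}\dd\tau$ for a Borel map $\theta(\cdot)$.
\end{enumerate}
\end{lem}

\begin{proof}
A closed convex set contains the limits and the averages of its elements, which gives (i). For (ii), expand the product of two convex combinations and pass to the limit. For (iii), weak compactness gives a probability measure with barycenter $f$. Every Borel probability measure on a compact metric space is a Borel image of Lebesgue measure on $[0,1)$.
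\end{proof}

For $m\ge1$, let $\cP_m$ be the convex hull of the products of $m$ affine functions, each bounded by $2$ on $\cX$. It is a compact, convex and symmetric set of polynomials. The index $m$ controls both the degree and the size of the coefficients. We also set
\[
\cQ_m=\{q\in\cP_m:\ |q|\le1\text{ on }\cX\}.
\]

\begin{lem}\label{lem:poly}
The following properties hold.
\begin{enumerate}
\item[(i)] $\cP_m\cP_{m'}\subset\cP_{m+m'}$ and $2\cP_m\subset\cP_{m+1}$.
\item[(ii)] $\cP_m\subset(2e)^m\conv\{\pm a^m:\ a\text{ affine},\ |a|\le1\text{ on }\cX\}$.
\item[(iii)] If $q\in\cP_m$, and $\pi$ is a polynomial of degree at most $D$, with $D\ge1$ and $|\pi|\le1$ on $[-1,1]$, then $\pi(q)\in\cP_{5mD}$.
\end{enumerate}
\end{lem}

\begin{proof}
Item (i) is immediate, and (ii) follows from \eqref{eq:pol}. In (iii), the Chebyshev coefficients of $\pi$ have modulus at most $2$. The absolute values of the monomial coefficients of $\Ch_k$ sum to at most $3^k$, so those of $\pi$ sum to at most $3^{D+1}\le2^{4D}$. Since $q^i\in\cP_{mD}$ for $0\le i\le D$, we get $\pi(q)\in\cP_{mD+4D}$.
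\end{proof}

For $\rho\ge1$, define
\[
\cB_{m,\rho}=\overline{\conv}\,\{\rho^{-k}q_1\cdots q_k:\ k\ge1,\ q_i\in\cQ_m\}.
\]
Its gauge $N$ is submultiplicative by Lemma~\ref{lem:gauge}. It satisfies $\|f\|_\infty\le N(f)$, and $N(q)\le\rho$ for $q\in\cQ_m$. All the upper bounds in this paper rest on the following statement.

\begin{prop}\label{prop:key}
For each $\rho\ge1$ there is $m\le\exp(C_\rho(\Gamma/\delta)^2)$, depending only on $\rho,\Gamma,\delta$, such that every output of an AnalyticNet with constants $(\Gamma,\delta)$ lies in $3\rho\,\cB_{m,\rho}$.
\end{prop}

\begin{proof}
Set
\[
G=\frac\Gamma\delta,\qquad \Lambda=\frac{24\rho}{\delta},\qquad \eta=\frac\delta8e^{-\Lambda\Gamma},\qquad \eps=\frac{\eta}{5\rho G}.
\]
Then $\log(1/\eps)=O(G)$, where implied constants may depend on $\rho$. By Cauchy's estimate, each $\sigma_\omega$ is $1/\delta$-Lipschitz on $[-1,1]$ and $2/\delta$-Lipschitz on $[-1-\delta/2,1+\delta/2]$.

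\emph{Step 1: a polynomial approximation of the trajectory.}
Extend the restriction of $\sigma_\omega$ to $[-1,1]$ by constants. This gives a $1/\delta$-Lipschitz function $\bar\sigma_\omega$ on $\RR$, bounded by $1$. Let $\beta_\omega$ be its Bernstein polynomial of degree $D_1$ on $[-4\Gamma,4\Gamma]$. On that interval $|\beta_\omega-\bar\sigma_\omega|\le\eps_1:=4G/\sqrt{D_1}$, and we take $D_1$ so large that $\eps_1\le1$. Define
\[
V^0=0,\qquad V^{i+1}=A+K\beta(V^i).
\]
Equation \eqref{eq:ain} gives $|A|\le1+\Gamma\le2\Gamma$, so $|V^i|\le4\Gamma$ by induction. Moreover,
\[
V^{i+1}-U=K\big[(\beta-\bar\sigma)(V^i)\big]+K\big[\bar\sigma(V^i)-\bar\sigma(U)\big].
\]
A second induction gives, at time $t$,
\[
|V^i-U|\le\Gamma\eps_1e^{Gt}+(Gt)^i/i!\,.
\]
We can thus choose $J=O(G)$ and $D_1=e^{O(G)}$ such that $V:=V^J$ satisfies $|V-U|\le\eps$.

We have $A(\omega,\cdot)\in\Gamma\cP_1$. If all the functions $V^i(\omega,\cdot)$ lie in $\cP_{m_i}$, then all the functions $V^{i+1}(\omega,\cdot)$ lie in $3\Gamma\cP_{5m_iD_1}$, by Lemmas~\ref{lem:gauge} and~\ref{lem:poly}. Hence $V(\omega,\cdot)\in\cP_{m_J}$ with
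\begin{equation}\label{eq:mJ}
\log m_J=O\big(J\log(D_1\Gamma)\big)=O(G^2).
\end{equation}
Let $D$ be the least integer such that $D\ge12\delta^{-1}\log(3\rho)$ and $12\delta^{-1}e^{-\delta D/6}\le\eps$. Set
\[
m=5m_JD+\lceil\log_2(1/\eps)\rceil .
\]
Since $D=O(G^2)$, this integer obeys the stated bound. From now on, $N$ is the gauge of $\cB_{m,\rho}$, and all estimates hold for each $\omega$.

\emph{Step 2: analytic functions of $V$.}
Let $\iota=1+\delta/4$ and $I=[-\iota,\iota]$, which contains the values of $V$. Put $t_k=\Ch_k(V/\iota)$. For $0\le k\le D$ we have $t_k\in\cQ_m$, so $N(t_k)\le\rho$. For $k>D$, the identity $t_k=2t_Dt_{k-D}-t_{|k-2D|}$ gives by induction
\[
N(t_k)\le(3\rho)^{\lceil k/D\rceil}\le(3\rho)^{2k/D}\le e^{\delta k/6}.
\]
Let $h$ be real on $I$, and holomorphic with $|h|\le1$ in the $\delta/2$-neighborhood of $I$. This neighborhood contains the Bernstein ellipse of $I$ with parameter $e^{\delta/3}$. Therefore $h(u)=\sum_kc_k\Ch_k(u/\iota)$ on $I$, with $|c_k|\le2e^{-\delta k/3}$ \citep[Theorem 8.1]{trefethen}. Let $\pi_h$ be the sum of the terms with $k\le D$. Then
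\begin{equation}\label{eq:tail}
N\big(h(V)-\pi_h(V)\big)\le2\sum_{k>D}e^{-\delta k/6}\le\eps .
\end{equation}
Also $|\pi_h|\le2$ on $I$, so $\pi_h(V)\in2\cQ_m$. It follows that $N(h(V))\le3\rho$.

By Cauchy's estimate, this applies to $h=(\delta/4)^k\sigma_\omega^{(k)}/k!$ for every $k\ge0$. Hence, for any real function $\Delta$ with $N(\Delta)\le\delta/8$, Taylor's series gives
\begin{equation}\label{eq:lip}
N\big(\sigma(V+\Delta)-\sigma(V)\big)\le3\rho\sum_{k\ge1}\Big(\frac{4N(\Delta)}{\delta}\Big)^k\le\Lambda N(\Delta).
\end{equation}

\emph{Step 3: the residual is small for $N$.}
Let $F=A+K\sigma(V)-V$. Since $F=U-V+K[\sigma(V)-\sigma(U)]$, we have $|F|\le(1+2G)\eps$. Write $F=F_0+F_1$ with
\[
F_0=A+K\pi_\sigma(V)-V,\qquad F_1=K\big[(\sigma-\pi_\sigma)(V)\big].
\]
By \eqref{eq:tail}, $N(F_1)\le\Gamma\eps$. Consequently $|F_0|\le4G\eps$. In addition, $F_0\in4\Gamma\cP_{5m_JD}$, so the choice of $m$ ensures that $F_0/(4G\eps)\in\cQ_m$. Thus
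\[
N(F)\le4\rho G\eps+\Gamma\eps\le\eta .
\]

\emph{Step 4: the exact correction.}
Define $\Delta^0=0$ and $\Delta^{i+1}=F+K[\sigma(V+\Delta^i)-\sigma(V)]$. We claim that, at time $t$,
\[
N(\Delta^i)\le\eta e^{\Lambda\Gamma t}\le\delta/8 .
\]
Indeed, if this holds for $i$, then \eqref{eq:lip} and Lemma~\ref{lem:gauge}(i) bound $N(\Delta^{i+1})$ by $\eta+\Lambda\Gamma\int_0^t\eta e^{\Lambda\Gamma t'}\dd t'=\eta e^{\Lambda\Gamma t}$.

The functions $V+\Delta^i$ take values in $[-1-\delta/2,1+\delta/2]$ and satisfy $V+\Delta^{i+1}=A+K\sigma(V+\Delta^i)$. Comparing with \eqref{eq:ain} gives $|V+\Delta^i-U|\le\eps(2G)^i/i!$, which tends to zero. Therefore $N(U-V)\le\delta/8$. Since $V\in2\cQ_m$, we conclude that $N(U)\le3\rho$.
\end{proof}

We will mostly use the case $\rho=6$. The set $\cQ_m$ is convex and symmetric, and $e/6\le1/2$. Hence \eqref{eq:pol} and Proposition~\ref{prop:key} show that every output satisfies
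\begin{equation}\label{eq:powers}
Y\in18\,\overline{\conv}\,\{\pm(q/2)^k:\ k\ge1,\ q\in\cQ_m\}.
\end{equation}

\subsection{Proof of Theorem \ref{th:1}}\label{app:1}

$\bullet$ For $|x|<1$ we have $\sum_{j\ge0}x^j\sin((j+1)\theta)=\sin\theta/(1-2x\cos\theta+x^2)$. Taking $x=q/2$ with $q\in\cQ_m$ gives
\[
\Big(\frac q2\Big)^k=\frac8\pi\int_0^\pi\frac{\sin\theta\,\sin((k+1)\theta)}{5+4v_\theta}\dd\theta,
\qquad v_\theta=-q\cos\theta+\frac{q^2-1}{4}.
\]
Here $5+4v_\theta=4-4q\cos\theta+q^2$ lies in $[1,9]$, so $|v_\theta|\le1$. Also $v_\theta$ is a convex combination of $-2q\cos\theta$, $q^2$ and $-1$, so $v_\theta\in\cQ_{2m}$. By the Cauchy--Schwarz inequality, $\frac8\pi\int_0^\pi|\sin\theta\sin((k+1)\theta)|\dd\theta\le4$. Rename $2m$ as $m$. Then \eqref{eq:powers} and Lemma~\ref{lem:gauge}(iii) give
\[
Y=\int_0^1\frac{P(\tau)}{5+4V(\tau)}\dd\tau,\qquad P(\tau)=\pm72,\quad V(\tau)\in\cQ_m .
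\]

The set $\mathcal H=\conv\{\pm a^m\}$ of Lemma~\ref{lem:poly}(ii) is a symmetric convex body in the finite-dimensional space that it spans. We can therefore find finitely many affine functions $a_1,\dots,a_J$, bounded by $1$ on $\cX$, such that the polytope $\conv\{\pm a_i^m\}$ contains $\mathcal H/2$. They do not depend on the network. Triangulating this polytope gives Borel coefficients $c_i(\tau)$ with
\[
V(\tau)=\sum_{i\le J}c_i(\tau)a_i^m,\qquad \sum_{i\le J}|c_i(\tau)|\le2(2e)^m\le11^m .
\]
For $s$ in the $i$-th of $J$ equal subintervals of $[0,1)$, set $L(s)X+b(s)=a_i(X)$ and $W(\tau,s)=Jc_i(\tau)$. This is \eqref{eq:two}--\eqref{eq:twobounds}.

For the ReLU form, apply \eqref{eq:relu} to $u^m$ and to $1/(5+4u)$. Each layer is then indexed by a rectangle, whose normalized Lebesgue measure is a Borel image of that of $[0,1)$.

$\bullet$ Place the first layer at the times $t<1/2$, with activation $(u/2)^m$. Place the second at the times $1/2\le t<1$, with activation $1/(10+8u)$ and kernel $2^{m+1}W$ on $t'<1/2$. At $t=1$, use the kernel $P/18$ on $t'\ge1/2$. This gives the output $Y/72$ with the stated constants. \hfill$\Box$

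\subsection{Proof of Theorem \ref{th:2}}\label{app:2}

$\bullet$ For each $k\ge1$ we use a random function $\psi_k$ such that
\[
\EE\,\psi_k(u)=u^k,\qquad |\psi_k(u)|\le k^2(1+|u|)^{k+1}\qquad(u\in\RR).
\]
For the ReLU, take $\psi_1(u)=u_+-(-u)_+$ and, for $k\ge2$,
\[
\psi_k(u)=k(k-1)\beta^{k-2}(1+\beta)^2\big[(u-\beta)_++(-1)^k(-u-\beta)_+\big],
\]
where $\beta$ has density $(1+\beta)^{-2}$ on $[0,\infty)$. For smooth $\phi$, take $\psi_k(u)=u^k$. Finite differences at a point where $\phi^{(k)}\ne0$ show that $u^k$ is a locally uniform limit of combinations of $k+1$ neurons with activation $\phi$ \citep{pinkus}. We make this replacement at the end, with an arbitrarily small error. In both cases, $\psi_k$ counts for at most $k+1$ neurons.

Apply Proposition~\ref{prop:key} with $\rho=e^{10}$. Up to an arbitrarily small uniform error, $Y$ is a finite sum
\[
3\rho\sum_jc_j\,\rho^{-k_j}q_{j,1}\cdots q_{j,k_j},\qquad c_j\ge0,\quad\sum_jc_j=1,\quad q_{j,i}\in\cQ_m .
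\]
Consider one product $q_1\cdots q_k$. By Lemma~\ref{lem:poly}(ii), each $q_i$ is the mean of a random function $\pm(2e)^m\psi_m(a)$, which is bounded on $\cX$ by $B=(2e)^mm^22^{m+1}$. Let $\hat q_i$ be an average of $\lceil B^2\rceil$ independent copies of it, drawn independently for different $i$. With new independent signs and an independent $\psi_k$, put
\[
v=\frac1k\sum_{i\le k}\xi_i\hat q_i,\qquad H=\frac{k^k}{k!}\,\xi_1\cdots\xi_k\,\psi_k(v).
\]
This is a random network with two hidden layers, and $\EE H=\EE\prod_i\hat q_i=\prod_iq_i$ by \eqref{eq:pol}. Given $X$ and the signs, $v$ has a mean $\bar v\in[-1,1]$, and Hoeffding's lemma gives $\EE e^{\lambda(v-\bar v)}\le e^{\lambda^2/(2k)}$. Thus
\[
\EE H^2\le e^{2k}k^4\,\EE e^{4k|v|}\le2k^4e^{14k}\le e^{19k}.
\]

Now select the $j$-th product with probability $c_j2^{-k_j}$ and return $3\rho(2/\rho)^{k_j}H$. With the remaining probability, return $0$. This random network has the required mean, and its second moment is at most $9\rho^2\sum_jc_j(2e^{19}/\rho^2)^{k_j}\le9\rho^2$. It has at most $C(m)k_j^2$ hidden neurons and weights between the hidden layers, so its expected size is bounded in terms of $m$.

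Average $n'$ independent copies. By Markov's inequality, some realization has size at most $C'(m)n'$ and squared $L^2(\mu)$ error at most $27\rho^2/n'$. Take $n'=\lfloor n/C'(m)\rfloor$, or use the zero network if this integer is $0$.

$\bullet$ Let $d=2n$. Choose $\beta$ and $h>0$ such that $\sigma''$ has no zero on $[\beta-2h,\beta+2h]$, and set
\[
Y=\frac1d\sum_{i\le d}\sigma\big(\beta+h(X_i+X_{d+i})\big).
\]
This is the output of a NeuralODE of horizon $1$, in which $d$ neurons store the sums $X_i+X_{d+i}$ and $d$ others integrate the activations. The storing neurons drift at the known rate $\sigma(0)$, which the biases compensate. The weights are bounded independently of $d$.

Let $\mu$ have the density $\Psi(X)=\prod_i\psi(X_i)$, with $\psi$ proportional to $(1-u^2)_+^3$. For $f\in L^2(\mu)$, define the $d\times d$ matrix $H(f)_{ij}=\int f\,\partial_i\partial_{d+j}\Psi\dd X$. The functions $\partial_i\partial_{d+j}\Psi/\Psi$ are orthogonal in $L^2(\mu)$, each with norm $c_1=\int\psi'^2/\psi<\infty$. So the Frobenius norm of $H(f)$ is at most $c_1\|f\|_{L^2(\mu)}$.

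Integration by parts gives $H(Y)=(c_0/d)I_d$, with $c_0\ne0$ independent of $d$. The network $Y_n$ is constant in the directions $(z,0)$, for $z$ in a subspace of $\RR^d$ of codimension at most $n$, and $z^\top H(Y_n)=0$ for such $z$. Hence the Frobenius norm of $H(Y-Y_n)$ is at least $|c_0|\sqrt n/d$, as required. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:3}}\label{app:3}

$\bullet$ We use three known results.
\begin{enumerate}
\item[(a)] If $E$ does not contain $\ell_1^n$ uniformly, then $E^*$ has type greater than $1$. This combines theorems of Giesy and Pisier, see \citet[Chapter 13]{djt}. By the Hahn--Banach theorem, there are then numbers $\kappa_j\to0$, depending only on $E$, such that $\EE\|\sum_{i\le j}\xi_iw_i\|_*\le j\kappa_j$ for all linear forms $w_i$ of norm at most $1$ on a subspace of $E$.
\item[(b)] Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt} then give, for independent copies $w_i$ of a random form $w$ with $\|w\|_*\le1$,
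\begin{equation}\label{eq:ulln}
\EE\sup_{\|z\|\le2}\Big|\frac1j\sum_{i\le j}|w_iz|-\EE|wz|\Big|\le8\kappa_j .
\end{equation}
\item[(c)] Let $S=\sup_f\sum_{i\le j}f(w_i)$, where the $w_i$ are independent and $f$ ranges over countably many functions with values in $[0,1]$. Then $S$ is self-bounding, and $\EE e^{\lambda S}\le\exp((e^\lambda-1)\EE S)$ for $\lambda\ge0$ \citep[Theorem 6.12]{blm}.
\end{enumerate}

Let $\|\cdot\|_\cA$ be the gauge of the closed convex hull of the complex functions
\[
X\mapsto\frac{\zeta e^{ivX}}{(1+\|v\|_*)^2},\qquad |\zeta|=1,\quad v\in\RR^{1\times p}.
\]
It is submultiplicative by Lemma~\ref{lem:gauge}(ii). For $g\in C^4(\RR)$ supported in $[-2,2]$, Fourier inversion gives
\begin{equation}\label{eq:ridge}
\|g(vX+b)\|_\cA\le C\|g\|_{C^4}(1+\|v\|_*)^2 .
\end{equation}

\begin{lem}\label{lem:wiener}
If $E$ does not contain $\ell_1^n$ uniformly, then $\|q^k\|_\cA\le C(E,m)\,2^k$ for all $q\in\cQ_m$ and $k\ge1$.
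\end{lem}

\begin{proof}
By Lemma~\ref{lem:poly}(ii), $q(X)=(2e)^m\,\EE[\pm(wX+b)^m]$, where $(\pm,w,b)$ takes finitely many values and $\|w\|_*+|b|\le1$. For $X_0\in\cX$ and $z=X-X_0$, factoring the difference of $m$-th powers gives
\begin{equation}\label{eq:factor}
q(X)-q(X_0)=\EE\big[(wz)\,G(X)\big],\qquad \|G\|_\cA\le B .
\end{equation}
Here $G$ is a polynomial in $wX$, and $B\ge1$ depends only on $m$, by \eqref{eq:ridge}. Set $\lambda=6e^3B$ and $\eps=e^{-\lambda}$. Choose $n$ such that $8\kappa_j\le\eps$ for all $j\ge n$. In the rest of the proof, $C$ depends only on $\eps$ and $n$.

We first localize. By \eqref{eq:ulln} there are forms $v_1,\dots,v_n$ of norm at most $1$ such that
\[
\EE|wz|\le\eps+\frac1n\sum_{i\le n}|v_iz|\qquad\text{whenever }\|z\|\le2 .
\]
Fix a smooth $\chi$, supported in $[-1,1]$, whose integer translates sum to $1$. The functions $\chi_\nu(X)=\prod_{i\le n}\chi(v_iX/\eps-\nu_i)$, for $\nu\in\mathbb Z^n$, sum to $1$. At most $C$ of them are nonzero on $\cX$, and $\|\chi_\nu\|_\cA\le C$. Fix one of them, and a point $X_0\in\cX$ with $\chi_\nu(X_0)\ne0$. Whenever $X\in\cX$ and $\chi_\nu(X)\ne0$, the vector $z=X-X_0$ belongs to
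\[
\mathcal Z=\{z:\ \|z\|\le2,\ \EE|wz|\le3\eps\}.
\]

Next, let $j\ge1$, take independent copies $w_1,\dots,w_j$ of $w$, and put
\[
S=\frac12\sup_{z\in\mathcal Z}\sum_{i\le j}|w_iz|,\qquad S'=S+\eps j .
\]
We have $S\le j$ always, and $\EE S\le2\eps j$ for $j\ge n$ by \eqref{eq:ulln}. Thus $\EE S\le2\eps j+n$ for all $j$. Applying (c) with a countable dense subset of $\mathcal Z$ gives
\begin{equation}\label{eq:mgf}
\EE e^{\lambda S'}\le\exp\big(\lambda\eps j+2j+n/\eps\big)\le Ce^{3j}.
\end{equation}
For any signs, the form $v=\sum_i\xi_iw_i/(2S')$ satisfies $\|v\|_*\le1/\eps$, and $|vz|\le1$ on $\mathcal Z$. Let $g_j(u)$ be $u^j$ times a fixed cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Then $\|g_j\|_{C^4}\le C3^j$, and $\chi_\nu\,(vz)^j=\chi_\nu\,g_j(vz)$ on $\cX$. By \eqref{eq:pol} and \eqref{eq:ridge},
\[
\Big\|\chi_\nu\prod_{i\le j}(w_iz)\Big\|_\cA\le C\,\frac{(6S')^j}{j!}\le C\Big(\frac6\lambda\Big)^je^{\lambda S'} .
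\]
Write the $j$-th power of \eqref{eq:factor} as an expectation over $j$ independent copies. Using \eqref{eq:mgf}, we obtain
\[
\big\|\chi_\nu\,(q-q(X_0))^j\big\|_\cA\le C\,(6e^3B/\lambda)^j=C .
\]
This also holds for $j=0$. Since $|q(X_0)|\le1$, the binomial formula gives $\|\chi_\nu q^k\|_\cA\le C2^k$. Summing over $\nu$ proves the lemma.
\end{proof}

By \eqref{eq:powers} and Lemma~\ref{lem:wiener}, every output of an AnalyticNet satisfies $\|Y\|_\cA\le C(E,\Gamma,\delta)$. The real part of each function used to define $\|\cdot\|_\cA$ has the form $g(LX)$, with $\|L\|_*\le1$ and $|g|,|g'|,|g''|\le1$. By \eqref{eq:relu}, $Y$ lies in a bounded multiple of the closed convex hull of the functions $\pm(LX-\beta)_+$, with $\|L\|_*\le1$ and $-2\le\beta\le1$. Lemmas~\ref{lem:gauge}(iii) and~\ref{lem:reduce} complete the first part.

\medskip
$\bullet$ Suppose that $E$ contains $\ell_1^n$ uniformly. For each $d$, take $2^{d+1}$ vectors as in that definition, and label them $e_x$ and $e'_y$ with $x,y\in\{\pm1\}^d$. The input space is their span. Put
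\[
X_{xy}=\tfrac12(e_x+e'_y)\in\cX,\qquad S_{xy}=\frac1d\sum_{i\le d}x_iy_i .
\]
We say that a continuous function $g$ on $[-1,1]$ is \emph{realized with $(M,T)$} if, for every $d$, some DiPaNet with weights bounded by $M$ and horizon $T$ satisfies $Y(X_{xy})=g(S_{xy})+c_0$ for all $x,y$, where $c_0$ does not depend on $d$. Let $\Phi_t$ be the flow of $\dot u=\sigma(u)$ on $\RR$. The next two lemmas do not assume analyticity.

\begin{lem}\label{lem:realize}
Let $\sigma$ be Lipschitz and not affine, and let $c>0$, $|\theta|\le1$ and $T>1$. For some $M$, the function $\sigma(c\,\cdot)$ is realized with $(M,2)$, and $\Phi_{\theta(T-1)}(c\,\cdot)$ is realized with $(M,T)$. For $\sigma=\tanh$ and $c=1$, one can take an absolute constant for $M$.
\end{lem}

\begin{proof}
The forms $L_i$ defined by $L_ie_x=x_i$ and $L_ie'_y=y_i$ have norm at most $2$. Choose $\beta$ and $h$ with $\kappa:=\sigma(\beta+h)+\sigma(\beta-h)-2\sigma(\beta)\ne0$. We use a NeuralODE with $d$ neurons initialized at $L_iX$, and $2d+1$ neurons $Z_i^\pm$ and $Z_0$ initialized at $0$. An idle neuron has zero weights and zero bias. It drifts at the rate $\sigma(0)$, which does not depend on $X$. Bounded biases compensate for these drifts, and they only add a constant to the output, so we omit them.

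For $t\in[0,1]$, let $\dot Z_i^\pm=\sigma(\beta\pm hL_iX)$. At the input $X_{xy}$ this gives
\[
Z_i^+(1)+Z_i^-(1)=2\sigma(\beta)+\kappa(1+x_iy_i)/2 .
\]
So $S_{xy}$ is an affine function of the state, with coefficients of absolute sum $4/|\kappa|$. For $t\in[1,T]$, let only $Z_0$ be active, with $\dot Z_0=\sigma(cS_{xy}+\theta Z_0)$. Then $cS_{xy}+\theta Z_0(T)=\Phi_{\theta(T-1)}(cS_{xy})$. For $\theta=0$ and $T=2$ we also have $Z_0(2)=\sigma(cS_{xy})$. Either quantity can be taken as the output, up to an additive constant. No bound depends on $d$, and for tanh there is no drift.
\end{proof}

\begin{lem}\label{lem:disc}
Let $g$ be realized with $(M,T)$, and let $\eps\ge0$. Suppose that each of the realizing DiPaNets is uniformly within $\eps$ of a CNN of cost at most $B$. Then some holomorphic function $H$ on the unit disc satisfies $|H|\le3B$, and $|H-g-c_0|\le\eps$ on $(-1,1)$.
\end{lem}

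\begin{proof}
For $u\in(-1,1)$, let $\EE_u$ refer to independent pairs $(x_i,y_i)$ of uniform signs with $\EE_ux_iy_i=u$. In terms of Walsh coefficients,
\[
\EE_uf_1(x)f_2(y)=\sum_{I\subset\{1,\dots,d\}}\hat f_1(I)\hat f_2(I)\,u^{|I|}.
\]
If $|f_1|,|f_2|\le1$, this polynomial is bounded by $1$ on the complex unit disc, by the Cauchy--Schwarz inequality and Parseval's identity.

Let $\phi$ be $1$-Lipschitz and bounded by $1$ on $[-1,1]$. Reflect it to a function of period $4$, and write $\phi(s)=\sum_jc_je^{i\pi js/2}$. Parseval's identity for $\phi'$ gives $\sum_j|c_j|\le1+\sqrt{4/3}\le3$. Each function $e^{i\pi jLX_{xy}/2}$ is a product $f_1(x)f_2(y)$ as above. Thus, for a CNN $\tilde Y$ of cost at most $B$, the polynomial $H_d(u)=\EE_u\tilde Y(X_{xy})$ is bounded by $3B$ on the disc.

On $(-1,1)$, $H_d(u)$ is within $\eps$ of $\EE_ug(S_{xy})+c_0$. The latter tends to $g(u)+c_0$ as $d\to\infty$, by the law of large numbers. Montel's theorem gives $H$ as the limit of a subsequence of $(H_d)$.
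\end{proof}

Assume now that, for every $M$, the DiPaNets of horizon $2$ are CNNs of uniformly bounded cost. Apply Lemmas~\ref{lem:realize} and~\ref{lem:disc} with $\eps=0$ and with all $c>0$. They show that $\Phi_\theta$ extends to an entire function for each $|\theta|\le1$. The identity $\Phi_{-\theta}\circ\Phi_\theta=\mathrm{id}$ persists on $\mathbb C$. So $\Phi_\theta$ is entire and injective, and hence affine. Then $\sigma=\partial_\theta\Phi_\theta|_{\theta=0}$ is affine, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:4}}\label{app:4}

$\bullet$ Let $\sigma$ be analytic. By Lemma~\ref{lem:reduce} it is enough to approximate a function $Y$ satisfying \eqref{eq:powers}. Approximate it within $\eps/2$ by a finite convex combination, and discard the terms with $k>k_0:=\lceil\log_2(36/\eps)\rceil$. The total error is at most $\eps$, and what remains lies in $18\cP_{mk_0}$. By Lemma~\ref{lem:poly}(ii), it is a CNN of cost at most $18mk_0(2e)^{mk_0}$. Hence
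\begin{equation}\label{eq:gammam}
\gamma(M,T)\le3m .
\end{equation}

Conversely, let $\gamma$ be admissible for $(M,T)$, and let $g$ be realized with $(M,T)$. Let $H_j$ be given by Lemma~\ref{lem:disc} with $\eps=2^{-j}$. The map $\tanh$ sends the strip $|\operatorname{Im}\zeta|<\pi/4$ onto the unit disc, and $\RR$ onto $(-1,1)$. So $(H_{j+1}-H_j)\circ\tanh$ is bounded by $C2^{\gamma j}$ on this strip, and by $2^{1-j}$ on $\RR$. At height $y$, the three-lines theorem bounds it by
\[
C\,2^{-j\,(1-4(1+\gamma)|y|/\pi)} .
\]
Summing over $j$, we find that $g\circ\tanh$ extends holomorphically to the strip
\begin{equation}\label{eq:strip}
|\operatorname{Im}\zeta|<\frac{\pi}{4(1+\gamma)} .
\end{equation}
In particular, $g$ is analytic on $(-1,1)$. If $\sigma$ is not affine, Lemma~\ref{lem:realize} lets us take $g=\sigma(c\,\cdot)$ for every $c>0$. So if all the exponents are finite, then $\sigma$ is analytic on $\RR$.

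$\bullet$ Let $\sigma=\tanh$, and take $g=\Phi_{T-1}$ with the absolute constant $M$ of Lemma~\ref{lem:realize}. Then $\sinh g(u)=e^{T-1}\sinh u$. The extension $\tilde g$ of $g\circ\tanh$ therefore satisfies
\[
\sinh\tilde g(\zeta)=e^{T-1}\sinh(\tanh\zeta)
\]
on the strip \eqref{eq:strip}. At $\zeta_0=i\arctan(\arcsin e^{1-T})$, the right-hand side equals $i$ and has a nonzero derivative. If $\zeta_0$ were in the strip, we would have $\cosh\tilde g(\zeta_0)=0$, and the left-hand side would have zero derivative there. Hence
\[
\frac{\pi}{4(1+\gamma)}\le|\zeta_0|\le\frac\pi2e^{1-T},
\]
which is the lower bound.

For the upper bound, recall that here $\Gamma=1$, $R=O(T)$ and $\delta=\pi/(4R)$. In Step 1 of Proposition~\ref{prop:key}, we may take for $\bar\sigma$ the function $\tanh(R\,\cdot)$ itself, and for $\beta$ a truncation of its Chebyshev series on $[-4,4]$. This function is holomorphic and bounded in a strip of half-width $\delta$, so the degree $D_1=O(T^2)$ achieves the required accuracy $\eps_1=e^{-O(T)}$. Then \eqref{eq:mJ} gives $\log m=O(T\log T)$, and \eqref{eq:gammam} concludes the proof. \hfill$\Box$

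\section{Nomenclature}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Name} & \textbf{Meaning}\\ \hline
NN & neural network\\
CNN & continuous NN with one hidden layer, \eqref{eq:cnn}\\
DeepCNN & continuous NN with finitely many hidden layers\\
DeepNet & finite feedforward NN\\
DeepResNet & finite residual NN\\
NeuralODE & NN with finite width and continuous depth\\
DiPaNet & NN with continuous width and depth, \eqref{eq:dipa}\\
AnalyticNet & solution of \eqref{eq:ain} as in Definition~\ref{def:ain}\\ \hline
\end{tabular}
\end{center}

\end{document}
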